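\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PN}{\mathcal{P}_N}
\newcommand{\LN}{\mathcal{L}_N}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Besicovitch sets and blow-up: Logarithmic thresholds for a spectral Allen--Cahn scheme on the two-sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu and Yuan proved that their degree-$N$ spectral scheme for the Allen--Cahn equation on $\Sp$ is stable if the Marcinkiewicz--Zygmund constant $\eta$ of the quadrature rule is $O(N^{-1-\epsilon})$ and the initial datum lies in $H^{2+\epsilon}$. We show that the true thresholds for blow-up are logarithmic, with exponent $1/6$. Fix the diffusion coefficient, a time step $0<\tau<2$, and a continuous datum bounded by one. If $\eta$ and the best uniform approximation error of the datum are $O((\log N)^{-1/6}/\log\log N)$, then for large $N$ the scheme is uniformly bounded from the first step onward, and each of these iterates converges to the semi-discrete solution. In contrast, there are equal-weight rules with $\eta\le(\log N)^{-1/6}\log\log N$ for which the scheme, started from the equilibrium $u_0\equiv1$, grows doubly exponentially. The exponent $1/6$ is also critical for the datum, even for spherical designs of degree $(3-\sigma)N$. With exactness degree $(3+\sigma)N$, an approximation error $O(1/\log\log N)$ suffices. The examples are built on Besicovitch sets, and the stability results rest on a restricted $L^4$ estimate for spherical harmonic partial sums.
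\end{abstract}

\noindent\textbf{Keywords:} spectral method, hyperinterpolation, Allen--Cahn, Marcinkiewicz--Zygmund, quadrature exactness, blow-up, Besicovitch set

\section{Introduction}

A spectral method for a nonlinear partial differential equation on the sphere has to replace integrals by quadrature. In this paper, we ask how poor this quadrature may be before the method fails. The model is the Allen--Cahn equation
\begin{equation*}
u_t=\nu^2\Delta u-f(u),\qquad f(u)=u^3-u,\qquad u(0,\cdot)=u_0,
\end{equation*}
on the unit sphere $\Sp\subset\mathbb R^3$ with surface measure $\omega$.

Let $\PP_N$ be the space of spherical polynomials of degree at most $N$, let $\PN$ be the orthogonal projection onto it, and let $E_N(u)=\inf_{\chi\in\PP_N}\|u-\chi\|_\infty$. We identify a quadrature rule with the measure $\mu=\sum_{j=1}^mw_j\delta_{x_j}$. The hyperinterpolant $\LN F\in\PP_N$ of Sloan \cite{Sloan} is defined by $\langle\LN F,\chi\rangle=\int F\chi\dd\mu$ for all real $\chi\in\PP_N$. Wu and Yuan \cite{WY} proposed the scheme
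\begin{equation}\label{scheme}
\frac{u^{n+1}-u^n}{\tau}=\nu^2\Delta u^{n+1}-\LN f(u^n)\quad(n\ge0),\qquad u^0=\LN u_0,
\end{equation}
and, following \cite{AW}, replaced quadrature exactness by a Marcinkiewicz--Zygmund (MZ) inequality.

\begin{assumption}\label{ass}
The weights are positive, their sum is $4\pi$, and for some $0\le\eta<1$,
\begin{equation}\label{MZ}
\Big|\int\chi^2\dd\mu-\int\chi^2\dd\omega\Big|\le\eta\int\chi^2\dd\omega\qquad\text{for all real }\chi\in\PP_N.
\end{equation}
\end{assumption}

\subsection{Motivations}

\noindent\textbf{Motivation I: The size of the MZ constant.} Building on the effective maximum principle of Li \cite{Li}, Wu and Yuan proved $L^\infty$ stability for $0<\tau<2$. On $\Sp$ their theorems require $\eta=O(N^{-\epsilon})$ with $\epsilon>1$. Later studies of inexact hyperinterpolation, such as \cite{ASV,Wu}, concern linear approximation. Since the implicit step gains two derivatives, one might expect that $\eta\to0$ is enough to prevent blow-up. We show that it is not.

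\smallskip
\noindent\textbf{Motivation II: Rough data and the degree of exactness.} The scheme is defined for every continuous datum, but the results of \cite{WY} assume $u_0\in H^s$ with $s>2$, even for rules of exactness degree $2N$ or $4N$. We ask how much regularity is needed, and whether the answer depends on the degree of exactness.

\smallskip
\noindent\textbf{Motivation III: The disc multiplier.} In both questions, the error in $u^0$ turns out to be a small multiple of $\PN g$ with $g$ bounded, and the first time step integrates its cube. The operator $\PN$ is the spherical analogue of the disc multiplier, which Fefferman \cite{Fef} showed to be unbounded on $L^p$ for $p\neq2$ by means of Besicovitch sets; see \cite{BC} for the sphere. For the planar multiplier mollified at scale $1/N$ and $2\le p\le4$, the lower bound $(\log N)^{1/2-1/p}$ is known \cite{Fef,Keich,BCRS}. C\'ordoba's estimate \cite{Cor} gives an upper bound with five times this exponent. Carbery and Seeger \cite{CS} recently reduced five to four, and proved that this is optimal for $p=4$. An $L^4$ bound of that size would give the exponent $2/3$ in our problem. To reach $1/6$ we need an estimate that uses the boundedness of $g$.

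\subsection{Main results}

Throughout, $\nu$ and $\tau$ are fixed, $N$ is large, and
\begin{equation*}
\varepsilon_N^-=\frac{(\log N)^{-1/6}}{\log\log N},\qquad \varepsilon_N^+=(\log N)^{-1/6}\log\log N.
\end{equation*}
We say that the scheme \emph{blows up} if
\begin{equation}\label{blow}
\|u^n\|_\infty\ge2^{3^{n-1}}\qquad\text{for all }n\ge2.
\end{equation}
For $0<\tau<2$ and continuous data with $\|u_0\|_\infty\le1$, we prove the following.
\begin{enumerate}
\item If $\eta+E_N(u_0)=O(\varepsilon_N^-)$, then $\sup_{n\ge1}\|u^n\|_\infty$ stays bounded, and it is at most $1+o(1)$ when $\tau\le1/2$ (Theorem \ref{thm:stable}).
\item There are equal-weight rules with $O(N^2)$ nodes and $\eta\le\varepsilon_N^+$ for which the scheme blows up from $u_0\equiv1$ (Theorem \ref{thm:blow}).
\item For each small $\sigma>0$, there is a datum with $E_N(u_0)=O(\varepsilon_N^+)$ for which the scheme blows up along a sequence of spherical designs of degree $\lfloor(3-\sigma)N\rfloor$ (Theorem \ref{thm:design}).
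\item With exactness degree at least $(3+\sigma)N$, the conclusion of the first item holds whenever $E_N(u_0)=O(1/\log\log N)$ (Theorem \ref{thm:3N}).
\end{enumerate}
We know of no earlier result on the blow-up threshold of \eqref{scheme}.

\subsection{Outline}

Section \ref{sec:pre} collects facts on spherical harmonics and MZ systems. Section \ref{sec:proj} bounds $\PN g$ from below and above for bounded $g$. Section \ref{sec:main} treats inexact rules, Section \ref{sec:exact} treats exact rules, and Section \ref{sec:end} discusses the scope of the results.

\section{Preliminaries}\label{sec:pre}

Integrals, norms $\|\cdot\|_p$ and areas $|\cdot|$ refer to $\omega$ unless stated otherwise, and $\PP_t=\PP_{\lfloor t\rfloor}$. The constants in $\lesssim$ and $\asymp$ depend at most on the fixed parameters $\nu,\tau,\gamma,\sigma$. Functions in Sections \ref{sec:pre} and \ref{sec:proj} may be complex-valued.

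\subsection{Spherical harmonics and multipliers}

Let $Y_{\ell,k}$, $|k|\le\ell$, be the orthonormal spherical harmonics that depend on the longitude $\phi$ through $e^{ik\phi}$. We call $\ell$ the \emph{degree} and $k$ the \emph{order}. We write $\lambda_\ell=\ell(\ell+1)$, $\Pi_\ell$ for the projection onto degree $\ell$, and $P_\ell$ for the Legendre polynomial. We use four classical facts; see \cite{DX,Ed}.

\smallskip\noindent(F1) Orders add under multiplication. Multiplication by an element of $\PP_K$ changes degrees and orders by at most $K$.

\smallskip\noindent(F2) A multiplier in $\ell$ that is supported in $\ell\lesssim N$ and has second differences $O(N^{-2})$ has a kernel with bounded $L^1$ norm. This follows by summation by parts from the boundedness of the Ces\`aro means of order one. A multiplier $\Psi(k/N)$ with $\Psi\in C_c^\infty(\mathbb R)$ is a convolution in $\phi$ with a kernel of bounded $L^1$ norm. Both are therefore bounded on $L^p$, $1\le p\le\infty$, uniformly in $N$.

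\smallskip\noindent(F3) If $\psi$ is a bounded multiplier in $k$, then Schur's lemma gives, for normalized Haar measure,
\begin{equation*}
\int_{SO(3)}[\psi(g\circ O)]\circ O^{-1}\dd O=\sum_\ell\Big(\frac1{2\ell+1}\sum_{|k|\le\ell}\psi(k)\Big)\Pi_\ell g.
\end{equation*}

\smallskip\noindent(F4) Put $I_{ab\ell}=\frac12\int_{-1}^1P_aP_bP_\ell\dd t$ and $s=(a+b+\ell)/2$. Then $I_{ab\ell}=0$ unless $s$ is an integer and $s\ge a,b,\ell$. In that case Adams' formula, with $c_n=4^{-n}\binom{2n}n$, gives
\begin{equation*}
I_{ab\ell}=\frac{c_{s-a}c_{s-b}c_{s-\ell}}{(2s+1)c_s}\asymp Q_{ab\ell}^{-1/2},\qquad Q_{ab\ell}:=(s+1)(s-a+1)(s-b+1)(s-\ell+1).
\end{equation*}
For harmonics $F,G$ of degrees $a,b$, the Clebsch--Gordan decomposition gives
\begin{equation*}
\|\Pi_\ell(FG)\|_2^2=\frac{(2a+1)(2b+1)}{4\pi}I_{ab\ell}\,t_\ell,\qquad\sum_\ell t_\ell=\|F\|_2^2\|G\|_2^2,
\end{equation*}
where $t_\ell$ is the squared norm of the component of $F\otimes G$ of degree $\ell$.

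\smallskip
The next lemma reduces both of our estimates to functions whose orders are close to $N$.

\begin{lemma}\label{lem:sector}
Let $0<\gamma\le1/10$. There are operators $\mathcal A,\mathcal B$, bounded on $L^p$ for $1\le p\le\infty$ uniformly in $N$, such that
\begin{equation*}
\PN g=\mathcal Ag+\int_{SO(3)}[\PN\mathcal B(g\circ O)]\circ O^{-1}\dd O,
\end{equation*}
and the range of $\mathcal B$ lies in the span of the $Y_{\ell,k}$ with $(1-\gamma)N\le k\le\ell\le(1+\gamma)N$.
\end{lemma}
\begin{proof}
Take a smooth $0\le\Psi\le1$ supported in $|t-1|\le\gamma$ and equal to $1$ on $|t-1|\le\gamma/2$. Put $\Psi_1(t)=\Psi(4t-3)$. For $|\ell-N|\le\gamma N/2$, the average (F3) of $\Psi(k/N)$ equals
\begin{equation*}
\beta_\ell=\frac{\ell-N+\sum_{k\le N}\Psi(k/N)}{2\ell+1}.
\end{equation*}
The numerator lies between $\gamma N/4$ and $N$ on the support of $\Psi_1(\ell/N)$. Let $\mathcal B$ have multiplier $\Psi(k/N)\Psi_1(\ell/N)/\beta_\ell$, and let $\mathcal A$ have multiplier $(1-\Psi_1(\ell/N))\mathbf 1_{\ell\le N}$. The identity follows from (F3) and the bounds from (F2).
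\end{proof}

\subsection{Properties of MZ systems}

Assumption \ref{ass} implies
\begin{equation}\label{L2}
\|\LN F\|_2\lesssim\|F\|_\infty\quad(F\in C(\Sp)),\qquad\|\LN\chi-\chi\|_2\le\eta\|\chi\|_2\quad(\chi\in\PP_N).
\end{equation}
The first bound follows from the Cauchy--Schwarz inequality, and the second holds because $\LN-I$ is symmetric on $\PP_N$. Part (a) below is standard; see \cite{FM}.

\begin{lemma}\label{lem:MZ}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[\rm(a)] $\int|\Phi|\dd\mu\lesssim\int|\Phi|$ for all $\Phi\in\PP_{4N}$.
\item[\rm(b)] There is a real $\rho$ with $\|\rho\|_\infty\lesssim\eta$ and $\int\Phi\dd\mu=\int\Phi(1+\rho)$ for all $\Phi\in\PP_{5N/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h_\ell=(1-\ell/N)_+$ and $J_x(y)=\frac1{4\pi}\sum_\ell h_\ell(2\ell+1)P_\ell(x\cdot y)$, and write $\vartheta=\operatorname{dist}(x,y)$. Laplace's integral expresses $P_\ell(\cos\vartheta)$ as an average of $z^\ell$ over numbers $z$ with $|z|\le1$ and $|z-1|\le\vartheta$. Hence its $j$th differences in $\ell$ are at most $\vartheta^j$ in modulus.

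(a) We have $\|J_x\|_2^2\asymp N^2$, and $J_x\gtrsim N^2$ for $\vartheta\le1/(2N)$. By \eqref{MZ}, caps of radius $1/(2N)$ have $\mu$-measure $O(N^{-2})$. The space $\PP_{4N}$ is reproduced by a filtered kernel bounded by $CN^2(1+N\vartheta)^{-3}$ \cite[Section 2.6]{DX}. The $\mu$-integral of this bound is $O(1)$, so (a) follows from Fubini's theorem.

(b) Let $\mathcal K_x=J_x^2/\|J_x\|_2^2$ and $\rho_0(x)=\int\mathcal K_x\dd(\mu-\omega)$. Then $|\rho_0|\le\eta$ by \eqref{MZ}. The kernel $\mathcal K$ has multiplier $\kappa_\ell=\int\mathcal K_xP_\ell(\cos\vartheta)$. The three-term recurrence gives
\begin{equation*}
\int J_x^2(1-\cos\vartheta)=\frac1{4\pi}\sum_\ell(\ell+1)(h_\ell-h_{\ell+1})^2\lesssim1.
\end{equation*}
Thus the $j$th differences of $\kappa_\ell$ are at most $\int\mathcal K_x\vartheta^j\lesssim N^{-j}$ for $j=1,2$. Moreover,
\begin{equation*}
\kappa_\ell\asymp N^{-2}\sum_{a,b}h_ah_b(2a+1)(2b+1)I_{ab\ell}\gtrsim1\qquad(\ell\le3N/2).
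\end{equation*}
Indeed, there are $\gtrsim N(\ell+1)$ pairs $a,b\in[0.8N,0.9N]$ with $I_{ab\ell}\ne0$, and each has $I_{ab\ell}\gtrsim1/(N(\ell+1))$. Let $V$ be smooth, equal to $1$ on $[0,5/4]$, and zero beyond $7/5$. Applying the multiplier $V(\ell/N)/\kappa_\ell$ to $\rho_0$ gives the required $\rho$, by (F2).
\end{proof}

To pass from densities to rules, we use a special case of a theorem of Dai and Feng.

\begin{lemma}[{\cite[Theorem 1.1]{DF}}]\label{lem:DF}
Let $1/2\le W\le3/2$ and $\int W=4\pi$. There is an equal-weight rule $\mu$ with at most $CN^2$ nodes, $C$ absolute, such that $\int\Phi\dd\mu=\int\Phi W$ for all $\Phi\in\PP_{4N}$.
\end{lemma}

\section{Orthogonal projections of bounded functions}\label{sec:proj}

\subsection{The lower bound}

Steps 1--3 below adapt Fefferman's argument \cite{Fef} to great circles, with a standard family of lines (compare \cite{Keich,Wolff}). Step 4 turns the large $L^3$ norm into an aliasing error.

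\begin{theorem}[A Besicovitch polynomial]\label{thm:bes}
Let $0<\sigma\le1/2$. For all large $N$ there are real functions $g_N\in\PP_{11N/10}$ and $h_N$ with
\begin{equation*}
|g_N|\le1,\qquad|h_N|\le\tfrac14,\qquad g_N\perp\PP_{N/2},\qquad h_N\perp\PP_{(3-\sigma)N},
\end{equation*}
such that $v_N=\PN g_N$ satisfies
\begin{equation}\label{alias}
\int v_N^3(1+h_N)\gtrsim\|v_N\|_3^3+(\log N)^{1/2}.
\end{equation}
\end{theorem}
\begin{proof}
Step 1: Lines. Let $2^n\le\sqrt N<2^{n+1}$. For $\iota\in\{0,1\}^n$ put $y_\iota(t)=\sum_{i=1}^n\iota_i2^{-i}(t-i/n)$. For $t\ge2$, each coefficient $2^{-i}(t-i/n)$ is at least twice the next, and the last is at least $2^{-n}$. So the values $y_\iota(t)$ are $2^{-n}$-separated.

Let $E_\iota=\{(t,y):0\le t\le1,\ |y-y_\iota(t)|\le2^{-n}\}$ and $E=\bigcup_\iota E_\iota$. If $(j-1)/n\le t\le j/n$, then $\sum_{i\ge j}2^{-i}|t-i/n|\le2^{2-j}/n$. The slice of $E$ at $t$ is therefore covered by $2^{j-1}$ intervals of length $O(2^{-j}/n+2^{-n})$. Integration in $t$ gives $|E|\lesssim1/n$.

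We identify $(t,y)$ with $x=(1,t,y)/|(1,t,y)|\in\Sp$. The lines become arcs of great circles with poles $e_\iota$. On bounded sets of the plane, areas are preserved up to constants and $|x\cdot e_\iota|\asymp|y-y_\iota(t)|$.

Step 2: One wave packet. Fix a smooth nonzero function $a(\phi)=\sum_j\hat a_je^{ij\phi}\ge0$ supported in $|\phi|\le\phi_0$, where $\phi_0$ is a small absolute constant. With $\zeta=x_1+ix_2$, put $\Phi=\sum_{|j|\le N/2}\hat a_j\zeta^{N+j}$. The function $\zeta^\ell$ is a harmonic of degree $\ell$, and $\big||\zeta|^{N+j}-|\zeta|^N\big|\le2|j|/N$ for $|j|\le N/2$. Hence, uniformly on $\Sp$,
\begin{equation*}
\Phi=\zeta^Na(\phi)+O(N^{-1}),\qquad\PN\Phi=\zeta^N\sum_{j\le0}\hat a_je^{ij\phi}+O(N^{-1}).
\end{equation*}
The last sum has real part $(a(\phi)+\hat a_0)/2\ge\hat a_0/2$. Thus $|\PN\Phi|\gtrsim1$ on the whole band $|x_3|\lesssim N^{-1/2}$, while $|\Phi|\le a(\phi)e^{-Nx_3^2/2}+O(N^{-1})$.

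Step 3: Superposition. Let $\Phi_\iota$ be a rotated copy of $\Phi$, with the equator moved to the $\iota$th circle and the point $\phi=0$ moved to $(3,y_\iota(3))$. For small $\phi_0$, we have $\Phi_\iota=O(N^{-1})$ outside the region $2\le t\le4$, $|y|\le4$. Inside that region, $|\Phi_\iota|\lesssim e^{-cN|y-y_\iota(t)|^2}+N^{-1}$. By separation, $\sum_\iota|\Phi_\iota|\lesssim1$. Averaging over signs, we find a bounded $g=\sum_\iota\pm\Phi_\iota$ with
\begin{equation*}
\int_E|\PN g|^2\ge\sum_\iota\int_{E_\iota}|\PN\Phi_\iota|^2\gtrsim1.
\end{equation*}
H\"older's inequality gives $\|\PN g\|_3^3\gtrsim|E|^{-1/2}\gtrsim(\log N)^{1/2}$.

Step 4: Aliasing. Apply Lemma \ref{lem:sector} with $\gamma=\sigma/10$. For some rotation $O$, a constant multiple $G$ of $\mathcal B(g\circ O)$ satisfies $|G|\le1$, and $W=\PN G$ satisfies $\|W\|_3^3\gtrsim(\log N)^{1/2}$. Put $g_N=\operatorname{Re}G$. Then
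\begin{equation*}
v_N^3=\tfrac14\operatorname{Re}(W^3)+\tfrac34\operatorname{Re}(W^2\overline W).
\end{equation*}
The orders of $W^3$ lie in $[(3-3\gamma)N,3N]$, and those of $W^2\overline W$ lie in $[(1-2\gamma)N,(1+\gamma)N]$. In particular $\int v_N^3=0$.

Take a real $\Psi\in C_c^\infty((3-4\gamma,4))$ equal to $1$ on $[3-3\gamma,3]$. Let $H$ be the image of $W^3/|W|^3$ under the multiplier $\Psi(k/N)$. By (F2), $h_N=c\operatorname{Re}H$ satisfies $|h_N|\le1/4$ for a small constant $c>0$. Comparing orders, we obtain the stated orthogonality relations and
\begin{equation*}
\int v_N^3h_N=\frac c8\operatorname{Re}\int W^3\overline H=\frac c8\|W\|_3^3.
\end{equation*}
Since $|v_N|\le|W|$, this proves \eqref{alias}.
\end{proof}

\subsection{The upper bound}

\begin{theorem}[Restricted $L^4$ estimate]\label{thm:L4}
If $\|g\|_\infty\le1$ and $v=\PN g$, then
\begin{align}
\|v\|_4^4&\lesssim\log N\,(\log\log N)^3\,\|g\|_2^2,\label{L4}\\
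\sum_{N/2\le\ell\le5N/4}\|\Pi_\ell(v^2)\|_2^2&\lesssim(\log\log N)^3\,\|g\|_2^2.\label{mid}
\end{align}
\end{theorem}

The proof occupies the rest of this section. We split $v^2$ according to the distance of the degree from $2N$. This corresponds to the decomposition by angles in bilinear restriction theory \cite{TVV}, a form of which is also used in \cite{CS}. Each piece is treated by a stopping-time argument of the kind used in sparse domination \cite{Lerner}. Our cutoffs are polynomials, so that all frequency localizations are exact.

Let $\Gamma$ be the least number $\ge e$ such that
\begin{equation*}
\|\PN g\|_4^4\le\Gamma\|g\|_\infty^2\|g\|_2^2\qquad\text{for all }g\in L^\infty.
\end{equation*}
It is finite, and we shall show that $\Gamma\lesssim\log N(\log\Gamma)^3$. Fix a power of two $D$ with $1\le D\le2N$, and put
\begin{equation*}
\theta=(D/N)^{1/2},\qquad\cC(n,A)=\operatorname{span}\{Y_{\ell,k}:k\ge n-AD,\ \ell\le n+AD\}.
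\end{equation*}
Let $X_1,X_2,X_3=\partial_\phi$ be the generators of rotations about the axes, so that $\Delta=\sum_iX_i^2$. They preserve degrees and change orders by at most one. Finally, put
\begin{equation*}
\cD=q(-\Delta),\qquad q(\lambda)=N^{-4}\lambda(4\lambda_N-\lambda).
\end{equation*}

\begin{lemma}\label{lem:corner}
There is an absolute constant $C_1$ such that every $F$ in $\cC(N,40)$ or $\cC(2N,40)$ satisfies
\begin{equation*}
\|x_3F\|_2\le C_1\theta\|F\|_2,\qquad\|F\|_\infty\lesssim D\theta^{-1/2}\|F\|_2,\qquad\|X_1F\|_2+\|X_2F\|_2\lesssim N\theta\|F\|_2.
\end{equation*}
\end{lemma}
\begin{proof}
The last bound holds because $\lambda_\ell-k^2=(\ell-k)(\ell+k)+\ell\lesssim ND$. If $D\ge N/80$, the other two follow from $|x_3|\le1$ and $\|F\|_\infty\lesssim N\|F\|_2$. Otherwise $F$ has $O(D)$ components $F_k(z)e^{ik\phi}$, where $z=x_3$, all with $k\ge N/2$. Their Dirichlet integrals give
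\begin{equation*}
\int_{-1}^1\Big((1-z^2)|F_k'|^2+\frac{k^2z^2}{1-z^2}|F_k|^2\Big)\dd z\lesssim ND\int_{-1}^1|F_k|^2\dd z.
\end{equation*}
This proves the first bound. By the Cauchy--Schwarz inequality it also gives $\sup|F_k|^2\le2\int|F_kF_k'|\dd z\lesssim N\theta\int|F_k|^2\dd z$. Summing the components and using $DN\theta=D^2/\theta$ proves the second.
\end{proof}

Let $C_0=2C_1$. Put $\Sigma=\{|x_3|\le C_0\theta\}$ if $C_0\theta\le1/2$, and $\Sigma=\Sp$ otherwise. For $F$ as in Lemma \ref{lem:corner}, Chebyshev's inequality gives
\begin{equation}\label{range}
\|F\|_2\le2\|F\|_{L^2(\Sigma)}.
\end{equation}
Equip $\Sigma$ with the metric
\begin{equation*}
\varrho(x,y)=(2+4C_0)^{-1}\big(|x-y|^2+\theta^{-2}|x_3-y_3|^2\big)^{1/2}\le1.
\end{equation*}
Balls of radius $r\le1$ have area $\asymp\theta r^2$. Hence the Hardy--Littlewood maximal operator $M$ of $(\Sigma,\varrho,\omega)$ is of weak type $(1,1)$ with an absolute constant, and $\int_\Sigma(MF)^s\lesssim(s-1)^{-1}\int_\Sigma|F|^s$ for $1<s\le2$.

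Choose nested partitions of $\Sigma$ into \emph{cells} of levels $K=1,2,4,\dots,2D$. The only cell of level $1$ is $\Sigma$, and a cell of level $K$ has diameter at most $1/K$ and area $\asymp\theta K^{-2}$. For the band one can use rectangles in $(\phi,x_3)$. For $\Sigma=\Sp$, where $\theta\asymp1$, one can project dyadic squares from the faces of a cube. Cells of level $2D$ are called \emph{terminal}.

For a cell $R$ of level $K$, fix $x_R\in R$ and define the Fej\'er-type cutoff
\begin{equation*}
\chi_R(x)=\Big(\frac{\sin(K\arcsin t)}{Kt}\Big)^2,\qquad t=\varrho(x,x_R).
\end{equation*}
This is a polynomial of degree $K-1$ in $t^2$, so it extends to an element of $\PP_{2K}$, and $\chi_\Sigma=1$. We have $0\le\chi_R\le\min\{1,(Kt)^{-2}\}$ on $\Sigma$, and $\chi_R\ge4/\pi^2$ on $R$. Summing over dyadic annuli gives
\begin{equation}\label{max}
\|\chi_RF\|_{L^2(\Sigma)}^2\lesssim|R|\,M(|F|^2)(x)\qquad\text{for all $x$ in $R$ or in its parent cell}.
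\end{equation}

\begin{lemma}[Local bilinear estimate]\label{lem:bil}
Let $R$ be a cell of level $K$, and let $d$ be a product of five cutoffs of cells containing $R$. If $F,G\in\cC(N,18)$ have only degrees with $|\ell-N|\le9K$, then
\begin{equation*}
\|\cD(FG/d)\|_{L^2(R)}\lesssim\theta^{3/2}K\|F\|_2\|G\|_2.
\end{equation*}
\end{lemma}
\begin{proof}
Assume $\|F\|_2=\|G\|_2=1$. Lemma \ref{lem:corner} gives
\begin{equation}\label{crude}
(K/N)\|FG\|_2\lesssim(K/N)D\theta^{-1/2}=\theta^{3/2}K.
\end{equation}

Step 1: The estimate without $d$. Put $F_a=\Pi_aF$, $G_b=\Pi_bG$ and $q_{ab}(\lambda)=N^{-4}(\lambda-(a-b)^2)((a+b)^2-\lambda)$. In the notation of (F4),
\begin{equation*}
\lambda_\ell-(a-b)^2=4(s-a)(s-b)+(s-a)+(s-b),\qquad(a+b)^2-\lambda_\ell=4s(s-\ell)-\ell.
\end{equation*}
Thus $|q_{ab}(\lambda_\ell)|\lesssim N^{-4}Q_{ab\ell}$ whenever $I_{ab\ell}\neq0$. The orders of $F_aG_b$, and hence its degrees, are at least $2N-36D$. For these degrees $s-\ell\lesssim D$, so $Q_{ab\ell}\lesssim N^3D$. By (F4),
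\begin{equation*}
\|q_{ab}(-\Delta)(F_aG_b)\|_2^2\lesssim N^{-6}(N^3D)^{3/2}\|F_a\|_2^2\|G_b\|_2^2=\theta^3\|F_a\|_2^2\|G_b\|_2^2.
\end{equation*}
There are $O(K)$ values of each of $a$ and $b$, so the sum of these norms is $O(\theta^{3/2}K)$.

The difference $q-q_{ab}$ is a fixed polynomial in $\lambda/N^2$, $(a-N)/N$, $(b-N)/N$ and $1/N$. Each of its monomials contains one of the last three variables, which are $O(K/N)$. For each monomial the sums over $a$ and $b$ separate, and the argument for \eqref{crude} applies. Hence $\|\cD(FG)\|_2\lesssim\theta^{3/2}K$.

Step 2: Derivatives of $d$. A cutoff $\chi_Q$ of level $K'\le K$ is a polynomial in $(K't)^2$. These polynomials are uniformly bounded on the complex disc of radius $2$, so their derivatives are uniformly bounded on $[0,1]$. Also, $(K't)^2$ is a fixed quadratic form in $K'(x-x_Q)$ and $K'(x-x_Q)_3/\theta$, which are bounded on $Q$. Since $X_3x_3=0$, the chain rule shows that on $R$ each $X_1$ or $X_2$ applied to $1/d$ costs a factor $O(K/\theta)$, and each $X_3$ costs $O(K)$. Applied to $FG\in\cC(2N,36)$, up to four times, the same fields cost $O(N\theta)$ and $O(N)$ in $L^2$.

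A pair $X_i^2$ distributed by the Leibniz rule therefore costs $O(N^2)$ in all cases. It costs $O(NK)$ if at least one factor falls on $1/d$, because $K^2/\theta^2\le2NK$. The operator $\cD$ is a combination of $N^{-2}X_i^2$ and $N^{-4}X_i^2X_j^2$ with bounded coefficients. Hence
\begin{equation*}
\|\cD(FG/d)-d^{-1}\cD(FG)\|_{L^2(R)}\lesssim(K/N)\|FG\|_2,
\end{equation*}
and \eqref{crude} and Step 1 finish the proof.
\end{proof}

\begin{lemma}\label{lem:stop}
Let $|g|\le1$ be supported in $\Sigma$, with orders $|k-N|\le6D$, and let $u=\PN g$. Then
\begin{equation*}
\|\cD(u^2)\|_2^2\lesssim\theta^4(\log\Gamma)^3\|g\|_2^2.
\end{equation*}
\end{lemma}
\begin{proof}
Step 1: Stopping cells. Put $b_R=\PN(\chi_Rg)$ if $R$ is not terminal, and $b_R=0$ if it is. Then $b_\Sigma=u$, $b_R\in\cC(N,10)$, and $\|b_R\|_2^2\le\|\chi_Rg\|_2^2\lesssim|R|$. For a large absolute constant $C_2\ge1$, the set $\Omega_R=\{M(|b_R|^2)>C_2\}$ therefore has area at most $\frac12\min\{|R|,\|g\|_2^2\}$.

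The \emph{successors} of a non-terminal cell $R$ are the maximal cells $R'\subsetneq R$ that are terminal or contained in $\Omega_R$. They partition $R$. Let $\cG_0=\{\Sigma\}$, and let $\cG_{n+1}$ consist of the successors of the non-terminal cells of $\cG_n$. For $n\ge1$, the non-terminal cells of $\cG_n$ have total area at most $2^{-n}\|g\|_2^2$.

Define $H_n=M(|b_R|^2)+M(|b_{R'}|^2)$ on each successor $R'$ of each $R\in\cG_n$, and $H_n=0$ elsewhere. Put $s=1+1/\log\Gamma$. H\"older's inequality and the definition of $\Gamma$ give
\begin{equation*}
\|b_R\|_{2s}^{2s}\le\Gamma^{s-1}\|\chi_Rg\|_2^2=e\|\chi_Rg\|_2^2.
\end{equation*}
Summing over the non-terminal cells of $\cG_n$ and $\cG_{n+1}$, we obtain
\begin{equation}\label{Hn}
\|H_n\|_s^s\lesssim2^{-n}\log\Gamma\,\|g\|_2^2\qquad(n\ge0).
\end{equation}

Step 2: Decomposition of $u$. For a successor $R'$ of $R\in\cG_n$, put
\begin{equation*}
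a_{R'}=\chi_{R'}b_R-\chi_Rb_{R'}\in\cC(N,14),\qquad U_n=\frac{a_{R'}}{\chi_R\chi_{R'}}=\frac{b_R}{\chi_R}-\frac{b_{R'}}{\chi_{R'}}\quad\text{on }R',
\end{equation*}
and let $U_n=0$ outside the cells of $\cG_{n+1}$. The finite sum $\sum_nU_n$ telescopes to $u$ on $\Sigma$.

If $R'$ has level $K$, then the degrees of $a_{R'}$ satisfy $|\ell-N|\le7K$. For terminal $R'$ this holds because $14D=7K$. Otherwise we add and subtract $\PN(\chi_R\chi_{R'}g)$. By (F1), every function of the form
\begin{equation*}
\chi\PN F-\PN(\chi F)=(I-\PN)(\chi\PN F)-\PN(\chi(I-\PN)F)
\end{equation*}
has its degrees within $\deg\chi$ of $N$, and the assertion follows.

The parent cell of $R'$ is not contained in $\Omega_R$. Thus \eqref{range} and \eqref{max} give $\|a_{R'}\|_2^2\lesssim|R'|$. If $R'$ is not terminal, then $H_n\ge1$ on $R'$. If it is terminal, then $a_{R'}=\chi_{R'}b_R$, and \eqref{max} applies at every point of $R'$. In both cases,
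\begin{equation}\label{atom1}
\|a_{R'}\|_2^2\lesssim|R'|\inf_{R'}\min\{1,H_n\}.
\end{equation}
Now let $j\le n$, and let $S\in\cG_j$ and $S'\in\cG_{j+1}$ contain $R'$. Since $|a_{S'}|\le|b_S|+|b_{S'}|$ on $\Sigma$, the same two inequalities give
\begin{equation}\label{atom2}
\|\chi_{R'}a_{S'}\|_2^2\lesssim|R'|\inf_{R'}H_j.
\end{equation}

Step 3: Summation. On $R'$ we have $U_nU_j=FG/d$ with $F=a_{R'}$, $G=\chi_{R'}a_{S'}$ and $d=\chi_R\chi_{R'}^2\chi_S\chi_{S'}$. Apply Lemma \ref{lem:bil}, \eqref{atom1} and \eqref{atom2}, use $K^2|R'|\asymp\theta$, and sum over $R'\in\cG_{n+1}$. With all derivatives taken in the interiors of terminal cells, this gives
\begin{equation*}
\int_\Sigma|\cD(U_nU_j)|^2\lesssim\theta^4\int_\Sigma\min\{1,H_n\}H_j\le\theta^4\|H_n\|_s^{s-1}\|H_j\|_s\lesssim\theta^4\,2^{-n(s-1)/s-j/s}\log\Gamma\,\|g\|_2^2.
\end{equation*}
Here we used $\min\{1,H_n\}\le H_n^{s-1}$ and \eqref{Hn}. Taking square roots and summing over $j\le n$ costs a factor $O(1/(s-1))=O(\log\Gamma)$. This proves the bound on $\Sigma$, and \eqref{range} extends it to $\Sp$.
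\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:L4}]
Let $\mathcal I_D=\{\ell\ge N/2:D\le2N+1-\ell<2D\}$. We claim that
\begin{equation}\label{shell}
\sum_{\ell\in\mathcal I_D}\|\Pi_\ell(v^2)\|_2^2\lesssim(\log\Gamma)^3\|g\|_2^2.
\end{equation}

Let $\psi(k)$ be the trapezoidal multiplier that equals $1$ for $|k-N|\le3D$ and $0$ for $|k-N|\ge6D$. It comes from a modulated de la Vall\'ee Poussin kernel, so $g_O=\psi(g\circ O)$ satisfies $|g_O|\le3$. In each degree, the proportion of orders on which $\psi\ne0$ is $O(\theta^2)$. By (F3),
\begin{equation}\label{avg1}
\int_{SO(3)}\|g_O\|_2^2\dd O\lesssim\theta^2\|g\|_2^2.
\end{equation}
All orders of $v\circ O$ are at most $N$. Hence $(v\circ O)^2$ and $(\PN g_O)^2$ have the same components of orders $k>2N-3D$. For $\ell\in\mathcal I_D$, these make up a proportion $\gtrsim\theta^2$ of all orders. By (F3) again,
\begin{equation}\label{avg2}
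\sum_{\ell\in\mathcal I_D}\|\Pi_\ell(v^2)\|_2^2\lesssim\theta^{-2}\int_{SO(3)}\sum_{\ell\in\mathcal I_D}\|\Pi_\ell((\PN g_O)^2)\|_2^2\dd O.
\end{equation}

Write $\PN g_O=u+u'$ with $u=\PN(\mathbf 1_\Sigma g_O)$. Multiplication by $\mathbf 1_\Sigma$ preserves orders, so $u'\in\cC(N,6)$. If $\Sigma=\Sp$, then $u'=0$. Otherwise, $D$ applications of Lemma \ref{lem:corner} give
\begin{equation*}
\|u'\|_2^2\le3\int_{\Sp\setminus\Sigma}|u'|\lesssim(C_0\theta)^{1/2-D}\|x_3^Du'\|_2\lesssim2^{-D}\theta^{1/2}\|u'\|_2.
\end{equation*}
Thus $\|u'\|_\infty\lesssim D2^{-D}\lesssim1$, and $\|(u+u')^2-u^2\|_2\lesssim\|g_O\|_2$.

On $\mathcal I_D$ we have $q(\lambda_\ell)\gtrsim\theta^2$, because $4\lambda_N-\lambda_\ell\ge2N(2N+1-\ell)$. By Lemma \ref{lem:stop}, the integrand in \eqref{avg2} is therefore $O((\log\Gamma)^3\|g_O\|_2^2)$. Together with \eqref{avg1}, this proves \eqref{shell}.

Now use Lemma \ref{lem:sector} with $\gamma=1/10$. The square of $\PN\mathcal B(g\circ O)$ has its degrees in $[9N/5,2N]$, a range covered by $O(\log N)$ sets $\mathcal I_D$. Applying \eqref{shell} to a constant multiple of $\mathcal B(g\circ O)$, and noting that $\|\mathcal Ag\|_4^4\lesssim\|g\|_2^2$, we obtain $\Gamma\lesssim\log N(\log\Gamma)^3$. Hence $\log\Gamma\lesssim\log\log N$, which gives \eqref{L4}. The range in \eqref{mid} meets boundedly many sets $\mathcal I_D$, so \eqref{mid} follows from \eqref{shell}.
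\end{proof}

\section{$L^\infty$ stability and blow-up}\label{sec:main}

From now on all functions are real. Put $T=(I-\tau\nu^2\Delta)^{-1}$, $\|u\|_*^2=\|u\|_2^2+\tau\nu^2\|\nabla u\|_2^2$, and
\begin{equation*}
S_N(u)=T(u-\tau\LN f(u)),\qquad S(u)=T(u-\tau f(u)).
\end{equation*}
Then $u^{n+1}=S_N(u^n)$, and $S^n(u_0)$ is the semi-discrete solution. Expansion in spherical harmonics gives
\begin{equation}\label{T}
\|TF\|_\infty+\|TF\|_*+NE_{N/4}(TF)\lesssim\|F\|_2.
\end{equation}
We also put $\Lambda_N=(\log N)^{1/2}(\log\log N)^{5/2}$.

\begin{lemma}[The first step]\label{lem:first}
Let Assumption \ref{ass} hold, let $y\in\PP_N$ with $\|y\|_\infty\le2$, and let $v=\PN g$ with $|g|\le1$. For $\delta>0$, the difference $e=S_N(y+\delta v)-S_N(y)$ satisfies
\begin{equation*}
\|e\|_\infty+\|e\|_*\lesssim\delta+\delta^3\Lambda_N.
\end{equation*}
\end{lemma}
\begin{proof}
We have $e=\delta Tv-\tau T\LN F$ with $F=\delta f'(y)v+3\delta^2yv^2+\delta^3v^3$. The term $\delta Tv$ is covered by \eqref{T}.

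A point value of $T\LN F$ equals $\int\xi F\dd\mu$, where $\xi\in\PP_N$ is the kernel of $T\PN$ at that point. The norm $\|T\LN F\|_*$ is the supremum of $\int\xi F\dd\mu$ over $\xi\in\PP_N$ with $\|\xi\|_*\le1$. In both cases the block $\xi_j=\sum_{2^j\le\ell+1<2^{j+1}}\Pi_\ell\xi$ satisfies $\|\xi_j\|_2\lesssim2^{-j}$, and hence $\|\xi_j\|_\infty\lesssim1$. Therefore
\begin{equation}\label{xi}
\|\xi_j\|_p\lesssim2^{-2j/p},\qquad\|\xi\|_p\lesssim p\qquad(2\le p<\infty).
\end{equation}
Also, $\|v\|_r\lesssim\Gamma^{1/2-1/r}$ for $2\le r\le4$. H\"older's inequality with $p=4+\log\Gamma$ and \eqref{L4} give
\begin{equation}\label{holder}
\int|\xi v|\lesssim1,\qquad\int|\xi|v^2+\|\xi v\|_2\lesssim p\,\Gamma^{1/p}\lesssim\log\log N,\qquad\int|\xi v^3|\lesssim p\,\Gamma^{1/2+1/p}\lesssim\Lambda_N.
\end{equation}
By Lemma \ref{lem:MZ}(a), the three integrals obey the same bounds with respect to $\mu$. Finally, $\delta^2\log\log N\le\delta+\delta^3(\log\log N)^2$.
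\end{proof}

\subsection{The case of $\eta=O(\varepsilon_N^-)$}

Put $M_\tau=1$ for $0<\tau\le1/2$, and $M_\tau=\frac23(1+\tau)^{3/2}/\sqrt{3\tau}$ for $1/2<\tau<2$.

\begin{theorem}[$L^\infty$ stability and convergence]\label{thm:stable}
Let $\nu>0$ and $0<\tau<2$. Let Assumption \ref{ass} hold, and let $u_0\in C(\Sp)$ with $\|u_0\|_\infty\le1$. Put
\begin{equation*}
\delta=\eta+E_{N/4}(u_0),\qquad r_N=\delta+\delta^3\Lambda_N+N^{-1}.
\end{equation*}
There are $c,C>0$, depending only on $\nu$ and $\tau$, such that if $r_N\le c$, then for all $n\ge1$,
\begin{equation*}
\|u^n\|_\infty\le M_\tau+Cr_N,\qquad\|u^n-S^n(u_0)\|_\infty\le C^nr_N.
\end{equation*}
In particular, $r_N\to0$ if $\eta+E_N(u_0)=O(\varepsilon_N^-)$.
\end{theorem}
\begin{proof}
Step 1: Initial data. Let $y\in\PP_{N/4}$ be a best approximation of $u_0$. Lemma \ref{lem:MZ}(b) gives $\LN y=y+\PN(y\rho)$. Let $\mathcal V$ be the kernel of the multiplier $V(\ell/N)$ from the proof of that lemma. Then $\LN(u_0-y)=\PN g'$, where $g'(x)=\int\mathcal V(x,\cdot)(u_0-y)\dd\mu$. By Lemma \ref{lem:MZ}(a) and (F2), $|g'|\lesssim E_{N/4}(u_0)$. Hence $u^0=y+\PN g$ with $|g|\lesssim\delta$, and Lemma \ref{lem:first} gives $\|u^1-S_N(y)\|_\infty\lesssim r_N$.

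Step 2: Consistency. Let $u$ be continuous with $\|u\|_\infty\le3$. Since $f$ maps $\PP_{N/4}$ into $\PP_N$, the bounds \eqref{L2} and \eqref{T} give
\begin{equation*}
\|S_N(u)-S(u)\|_\infty\lesssim\eta+E_{N/4}(u),\qquad E_{N/4}(S_N(u))+E_{N/4}(S(u))\lesssim N^{-1}.
\end{equation*}
The operator $T$ is positive and $T1=1$, so $S$ is Lipschitz on bounded subsets of $C(\Sp)$. It follows that $\|u^1-S(u_0)\|_\infty\le C'r_N$, and thus $E_{N/4}(u^1)\lesssim r_N$. After enlarging $C'$, we also have
\begin{equation}\label{defect}
\|u^{n+1}-S(u^n)\|_\infty\le C'r_N\qquad(n\ge1)
\end{equation}
as long as $u^1,\dots,u^n$ are bounded by $3$.

Step 3: Induction. This step follows \cite{Li}. Let $p(t)=(1+\tau)t-\tau t^3$. There are $\alpha_0\in(0,1]$ and $\kappa\in[0,1)$, depending on $\tau$, such that
\begin{equation*}
|p(t)|\le M_\tau+\kappa\alpha\qquad\text{whenever }|t|\le M_\tau+\alpha,\ 0\le\alpha\le\alpha_0.
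\end{equation*}
For $\tau\le1/2$, take $\kappa=1-2\tau$ and use $p(1+s)=1+(1-2\tau)s-\tau s^2(3+s)$ and the oddness of $p$. For $1/2<\tau<2$, take $\kappa=0$. In this case $\max_{t\ge0}p=M_\tau\in[1,\sqrt2]$, and $p(t)>-t$ for $0<t<\sqrt{(2+\tau)/\tau}$, an interval that contains $M_\tau$. So $p\ge-M_\tau$ on $[0,M_\tau+\alpha_0]$ for small $\alpha_0$.

Let $\alpha=C'r_N/(1-\kappa)$, which is at most $\alpha_0$ if $c$ is small. Step 2 and induction give $\|u^n\|_\infty\le M_\tau+\alpha\le3$ for all $n\ge1$. The error bound follows from \eqref{defect} and the Lipschitz property of $S$. The last assertion holds because $(\varepsilon_N^-)^3\Lambda_N=(\log\log N)^{-1/2}$.
\end{proof}

\begin{remark}
The stronger hypotheses of \cite{WY} also bound $u^0$. Under our hypotheses the restriction $n\ge1$ is necessary. Apply Lemma \ref{lem:DF} to $1+\varepsilon_N^-g_N$ and take $u_0\equiv1$. Then $\eta\le\varepsilon_N^-$ and $u^0=1+\varepsilon_N^-v_N$, while \eqref{alias} gives $\|v_N\|_\infty\ge\|v_N\|_3^3/\|v_N\|_2^2\gtrsim(\log N)^{1/2}$.
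\end{remark}

\subsection{The case of $\eta=\varepsilon_N^+$}

The operator $T\LN$ need not preserve positivity, so we do not use a comparison argument. Instead we use the monotonicity of a Rayleigh quotient, as in the nonlinear power method \cite{Boyd}.

\begin{lemma}[Blow-up criterion]\label{lem:crit}
Let $\nu,\tau,c_0>0$, and let Assumption \ref{ass} hold with $\eta\le1/2$. Suppose that $u^0=y+\varepsilon_N^+v$, with $y$ and $v$ as in Lemma \ref{lem:first}, and that $\int v^3\dd\mu\ge c_0(\log N)^{1/2}$. If $N\ge N_0(\nu,\tau,c_0)$, then \eqref{blow} holds.
\end{lemma}
\begin{proof}
For $\chi\in\PP_N$, the scheme gives
\begin{equation}\label{weak}
\langle u^{n+1},\chi\rangle_*=\langle u^n,\chi\rangle+\tau\int u^n\chi\dd\mu-\tau\int(u^n)^3\chi\dd\mu.
\end{equation}
Put $A_n=\|u^n\|_{L^4(\mu)}$, $B_n=\|u^n\|_*$, $R_n=A_n/B_n$ and $Z_n=\sqrt\tau A_nR_n$.

Step 1: The first iterate. Take $n=0$ and $\chi=1$ in \eqref{weak}. Since $\|v\|_{L^2(\mu)}\lesssim1$,
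\begin{equation*}
\int u^1=-\tau(\varepsilon_N^+)^3\int v^3\dd\mu+O(1).
\end{equation*}
By \eqref{MZ}, $A_1\gtrsim\|u^1\|_2\gtrsim c_0(\log\log N)^3$ for large $N$. On the other hand, Lemma \ref{lem:first}, \eqref{L2} and \eqref{T} give $B_1\lesssim1+(\varepsilon_N^+)^3\Lambda_N\lesssim(\log\log N)^{11/2}$. Hence $A_1\to\infty$ and $Z_1\to\infty$ as $N\to\infty$.

Step 2: Induction. Put $b=\sqrt{4\pi}(2+\tau)/\tau$. The first two terms on the right of \eqref{weak} have total modulus at most $\tau bA_n\|\chi\|_{L^4(\mu)}$. The choices $\chi=u^n$ and $\chi=u^{n+1}$ therefore give
\begin{equation*}
B_{n+1}B_n\ge\tau A_n^2(A_n^2-b),\qquad B_{n+1}^2\le\tau A_nA_{n+1}(A_n^2+b).
\end{equation*}
If $A_n^2\ge3b$, these imply
\begin{equation*}
R_{n+1}\ge\frac{A_n^2-b}{A_n^2+b}R_n\ge\frac{R_n}2,\qquad A_{n+1}=R_{n+1}B_{n+1}\ge\frac{Z_n^2}3A_n,\qquad Z_{n+1}\ge\frac{Z_n^3}6.
\end{equation*}
For large $N$ we have $A_1^2\ge3b$ and $Z_1\ge5$. By induction, $A_n$ increases and $Z_n\ge\sqrt6\cdot2^{3^{n-1}}$. Consequently $A_n\ge2^{3^{n-1}}A_1$ for $n\ge2$. Since $A_1\ge(4\pi)^{1/4}$ and $A_n\le(4\pi)^{1/4}\|u^n\|_\infty$, we obtain \eqref{blow}.
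\end{proof}

\begin{theorem}[Blow-up from an equilibrium]\label{thm:blow}
For every large $N$ there is an equal-weight rule with $O(N^2)$ nodes that is exact on $\PP_{N/2}$, satisfies Assumption \ref{ass} with $\eta=\varepsilon_N^+$, and has the following property. For all $\nu,\tau>0$ and $N\ge N_0(\nu,\tau)$, the scheme \eqref{scheme} with $u_0\equiv1$ satisfies \eqref{blow}.
\end{theorem}
\begin{proof}
Take $g_N$ and $h_N$ from Theorem \ref{thm:bes} with $\sigma=1/2$, and apply Lemma \ref{lem:DF} to $1+\varepsilon_N^+g_N+h_N$. The rule is exact on $\PP_{N/2}$. Since $h_N\perp\PP_{2N}$, the quadrature error for $\chi^2$, $\chi\in\PP_N$, is $\varepsilon_N^+\int\chi^2g_N$, which gives \eqref{MZ}. For the same reason, $u^0=\LN1=1+\varepsilon_N^+v_N$. By \eqref{alias}, for large $N$,
\begin{equation*}
\int v_N^3\dd\mu\ge\int v_N^3(1+h_N)-\varepsilon_N^+\|v_N\|_3^3\gtrsim(\log N)^{1/2}.
\end{equation*}
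Lemma \ref{lem:crit} applies with $y=1$.
\end{proof}

\begin{remark}
These rules have positive weights and exactness degrees tending to infinity, so they converge for every continuous integrand. They thus satisfy all three parts of \cite[Assumption 1.1]{WY}, with $\eta\to0$.
\end{remark}

\section{Refined results with quadrature exactness}\label{sec:exact}

If the rule is exact on $\PP_{2N}$, then $\eta=0$, and Theorem \ref{thm:stable} only asks that $E_N(u_0)=O(\varepsilon_N^-)$. Whether the exponent in this condition can be lowered depends on the degree of exactness.

\subsection{Exactness below $3N$}

Recall that a spherical $t$-design is an equal-weight rule that is exact on $\PP_t$.

\begin{theorem}[Blow-up with spherical designs]\label{thm:design}
Let $0<\sigma\le1/2$. There are integers $N_j\to\infty$, spherical $\lfloor(3-\sigma)N_j\rfloor$-designs with $O(N_j^2)$ nodes, and $u_0\in C(\Sp)$ with
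\begin{equation*}
\|u_0\|_\infty\le1,\qquad E_N(u_0)=O(\varepsilon_N^+),
\end{equation*}
such that for all $\nu,\tau>0$ the scheme \eqref{scheme} with $N=N_j$ satisfies \eqref{blow} for all large $j$.
\end{theorem}
\begin{proof}
Choose $N_1$ large and $N_{j+1}\ge2N_j$ so that $a_j=\varepsilon_{N_j}^+$ satisfies $a_1\le1/2$ and $a_{j+1}\le a_j/N_j^2$. With the functions of Theorem \ref{thm:bes}, put $u_0=\sum_ja_jg_{N_j}$. Then $u_0$ is continuous and $|u_0|\le1$. For large $N$, let $j$ be the first index with $2N_j>N$. Then $E_N(u_0)\le2a_j\lesssim\varepsilon_N^+$.

For $N=N_j$, apply Lemma \ref{lem:DF} to $1+h_N$. This gives a design of the stated degree, and $\int v_N^3\dd\mu\gtrsim(\log N)^{1/2}$ by \eqref{alias}. By exactness, $\LN=\PN$ on $\PP_{11N/10}$. Hence $u^0=y+a_jv_N$, where
\begin{equation*}
y=\sum_{i<j}a_ig_{N_i}+\LN\sum_{i>j}a_ig_{N_i}.
\end{equation*}
By \eqref{L2}, $\|\LN F\|_\infty\lesssim N\|F\|_\infty$. So $\|y\|_\infty\le1+O(1/N)$, and Lemma \ref{lem:crit} applies.
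\end{proof}

\subsection{Exactness above $3N$}

\begin{theorem}[Stability for rougher data]\label{thm:3N}
Let $\sigma>0$, and let the rule have positive weights and exactness degree at least $(3+\sigma)N$. Then Theorem \ref{thm:stable} holds with $\eta=0$, with $\Lambda_N$ replaced by $(\log\log N)^{5/2}$, and with constants that also depend on $\sigma$. In particular, $r_N\to0$ if $E_N(u_0)=O(1/\log\log N)$.
\end{theorem}
\begin{proof}
The quantity $\Lambda_N$ entered only through the cubic term in Lemma \ref{lem:first}. In the notation of that proof, it suffices to show that $|\int\xi v^3\dd\mu|\lesssim(\log\log N)^{5/2}$.

We may assume $\sigma\le1/4$. Write $\xi=\xi'+\xi''$, where $\xi'$ is the part of degree at most $\sigma N$. Both parts satisfy \eqref{xi} and \eqref{holder}. In particular $\|\xi''\|_4\lesssim N^{-1/2}$, so Lemma \ref{lem:MZ}(a) and \eqref{L4} give $\int|\xi''v^3|\dd\mu\lesssim1$.

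The polynomial $\xi'v^3$ is integrated exactly. By Lemma \ref{lem:sector} with $\gamma=1/10$, we have $v=\mathcal Ag+v'$, where $\mathcal Ag$ is bounded and $v'$ has its degrees in $[9N/10,N]$. By \eqref{holder}, both $|\int\xi'v^2\mathcal Ag|$ and $\|\xi'v'\|_2$ are $O(\log\log N)$. The degrees of $\xi'v'$ lie in $[N/2,5N/4]$, so \eqref{mid} gives
\begin{equation*}
\Big|\int v^2\,\xi'v'\Big|\lesssim(\log\log N)^{3/2}\|\xi'v'\|_2\lesssim(\log\log N)^{5/2}.\qedhere
\end{equation*}
\end{proof}

\section{Conclusions and discussions}\label{sec:end}

On $\Sp$, for fixed $\nu$ and $\tau$ and from the first step onward, the algebraic hypotheses of \cite{WY} on the MZ constant and on the datum can be replaced by logarithmic ones. The exponent $1/6$ cannot be lowered in either. Table \ref{tab} lists the results.

\begin{table}[htbp]
\centering\footnotesize
\caption{Stability and blow-up for $\|u_0\|_\infty\le1$, $0<\tau<2$ and large $N$}\label{tab}
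\begin{tabular}{|c|c|c|}
\hline
Quadrature rule & Stable for $n\ge1$ & Blow-up can occur\\\hline
MZ system & $\eta+E_N(u_0)=O(\varepsilon_N^-)$ (Thm.~\ref{thm:stable}) & $\eta=\varepsilon_N^+$, $u_0\equiv1$ (Thm.~\ref{thm:blow})\\\hline
Exactness $2N$ to $(3-\sigma)N$ & $E_N(u_0)=O(\varepsilon_N^-)$ (Thm.~\ref{thm:stable}) & $E_N(u_0)=O(\varepsilon_N^+)$ (Thm.~\ref{thm:design})\\\hline
Exactness $\ge(3+\sigma)N$ & $E_N(u_0)=O(1/\log\log N)$ (Thm.~\ref{thm:3N}) & Not determined\\\hline
\end{tabular}
\end{table}

The examples limit what can be proved from the MZ inequality or from exactness alone. Their nodes are specially constructed, and we make no claim of blow-up for standard point sets. They are also asymptotic: $\varepsilon_N^+$ is small only for degrees far beyond computational reach, which is why we report no numerical experiments.

We have not closed the gap of $(\log\log N)^2$ between $\varepsilon_N^-$ and $\varepsilon_N^+$. We also do not know whether exactness of degree $(3+\sigma)N$ gives stability for every continuous datum bounded by one, or what happens at degree exactly $3N$. Spheres of higher dimension are not treated here.

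\begin{thebibliography}{99}
\small
\bibitem{ASV} C. An, A. Sommariva, and M. Vianello, \emph{On the role of weak Marcinkiewicz--Zygmund constants in polynomial approximation by orthogonal bases}, arXiv:2601.04708.
\bibitem{AW} C. An and H.-N. Wu, \emph{Bypassing the quadrature exactness assumption of hyperinterpolation on the sphere}, J. Complexity, 80 (2024), 101789.
\bibitem{BCRS} D. Beltran, A. Carbery, L. Roncal, and A. Seeger, \emph{A lower bound for a variation norm operator associated with circular means}, arXiv:2602.15528.
\bibitem{BC} A. Bonami and J.-L. Clerc, \emph{Sommes de Ces\`aro et multiplicateurs des d\'eveloppements en harmoniques sph\'eriques}, Trans. Amer. Math. Soc., 183 (1973), pp.~223--263.
\bibitem{Boyd} D. W. Boyd, \emph{The power method for $\ell^p$ norms}, Linear Algebra Appl., 9 (1974), pp.~95--101.
\bibitem{CS} A. Carbery and A. Seeger, \emph{Mollified disc multipliers}, arXiv:2609.32919.
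\bibitem{Cor} A. C\'ordoba, \emph{A note on Bochner--Riesz operators}, Duke Math. J., 46 (1979), pp.~505--511.
\bibitem{DF} F. Dai and H. Feng, \emph{Chebyshev-type cubature formulas for doubling weights on spheres, balls, and simplexes}, Trans. Amer. Math. Soc., 372 (2019); arXiv:1705.04864.
\bibitem{DX} F. Dai and Y. Xu, \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}, Springer, 2013.
\bibitem{Ed} A. R. Edmonds, \emph{Angular Momentum in Quantum Mechanics}, Princeton University Press, 1957.
\bibitem{Fef} C. Fefferman, \emph{The multiplier problem for the ball}, Ann. of Math., 94 (1971), pp.~330--336.
\bibitem{FM} F. Filbir and H. N. Mhaskar, \emph{Marcinkiewicz--Zygmund measures on manifolds}, J. Complexity, 27 (2011), pp.~568--596.
\bibitem{Keich} U. Keich, \emph{On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbb R^2$}, Bull. London Math. Soc., 31 (1999), pp.~213--221.
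\bibitem{Lerner} A. K. Lerner, \emph{On pointwise estimates involving sparse operators}, New York J. Math., 22 (2016), pp.~341--349.
\bibitem{Li} D. Li, \emph{Effective maximum principles for spectral methods}, Ann. Appl. Math., 37 (2021), pp.~131--290.
\bibitem{Sloan} I. H. Sloan, \emph{Polynomial interpolation and hyperinterpolation over general regions}, J. Approx. Theory, 83 (1995), pp.~238--254.
\bibitem{TVV} T. Tao, A. Vargas, and L. Vega, \emph{A bilinear approach to the restriction and Kakeya conjectures}, J. Amer. Math. Soc., 11 (1998), pp.~967--1000.
\bibitem{Wolff} T. Wolff, \emph{Recent work connected with the Kakeya problem}, in Prospects in Mathematics, Amer. Math. Soc., 1999, pp.~129--162.
\bibitem{Wu} H.-N. Wu, \emph{Hyperinterpolation beyond exact cubature: a spectral multiplier approach}, arXiv:2605.17739.
\bibitem{WY} H.-N. Wu and X. Yuan, \emph{Breaking quadrature exactness: A spectral method for the Allen--Cahn equation on spheres}, arXiv:2305.04820.
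\end{thebibliography}

\end{document}
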